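# On the blow-up of the memory gradient in path-dependent forward-backward SDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Lipschitz setting of Hu, Ren and Touzi [7], the decoupling field of a path-dependent forward-backward SDE has two Lipschitz constants: $V(t)$ in the current value of the forward process, and $M(t)$ in its past, measured in $L^2$. We ask whether the field can break down at a time $t_*$ while $V$ stays bounded and away from the threshold for local existence. This is impossible if the volatility depends on neither $Y$ nor $Z$, or if $Y$ is scalar and the volatility does not depend on $Y$. In the remaining cases it can happen, at least when the forward dimension is two or more. The constant $M(t)$ is then at least of order $(t-t_*)^{-1/2}$, and at least of order $(t-t_*)^{-3/2}$ if $Y$ is scalar or the volatility does not depend on $Z$. Linear examples with a planar forward process attain the first bound, and the second for $Z$-independent volatility, with the exact constants. The exponent $3/2$ is also attained by the scalar equation $dX=Y\,dW$ with a deterministic convex terminal condition.

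## 1 Introduction

A coupled forward-backward SDE (FBSDE) is commonly solved from the terminal time backwards, one short interval after another. The single step goes back to Antonelli [1] and Pardoux and Tang [11]. In the work of Delarue [2], Zhang [14, 15] and Ma, Wu, Zhang and Zhang [10], the steps are linked by a decoupling field, that is, a map $u$ with $Y_t=u_t(X_t)$.

Fromm and Imkeller [6, Section 6] identified the only way in which this procedure can stop. Let $L$ be the Lipschitz constant of the volatility in $z$. If the maximal interval of the field is $(t_*,T]$, then the Lipschitz constant of $u_t$ tends to $1/L\in(0,\infty]$ as $t\downarrow t_*$. Global existence thus reduces to an estimate on the derivative in the current state.

Hu, Ren and Touzi [7] carried this theory over to the system

$$
\begin{aligned}
dX_t&=b_t(X,Y_t,Z_t)\,dt+\sigma_t(X,Y_t,Z_t)\,dW_t,\\
dY_t&=-f_t(X,Y_t,Z_t)\,dt+Z_t\,dW_t,\qquad Y_T=g(X),
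\end{aligned}\tag{1}
$$

where $X$ is $\mathbb R^d$-valued, $Y$ is $\mathbb R^n$-valued, and the coefficients are Lipschitz in the path for the norm

$$\|\mathrm x\|_{2,t}^2=\int_0^t|\mathrm x(s)|^2ds+|\mathrm x(t)|^2 .$$

Their Proposition 4.7 is the Fromm–Imkeller criterion for the Lipschitz constant of $u_t$ in this norm.

That constant combines two quantities. The first, $V(t)$, measures the response to a change of $\mathrm x(t)$ and corresponds to Dupire's vertical derivative [4]. The second, $M(t)$, measures the response to a change of the past. Only $V$ has to stay below $1/L$ for the next step to be possible (Lemma 3.2). It is therefore natural to try to improve [7] by removing $M$ from the criterion.

We study how far this can be done. Call *memory blow-up* a breakdown at which $V$ stays bounded and away from $1/L$. We prove the following.

| Volatility | Memory blow-up |
|---|---|
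| $\sigma_t(X)$, or $\sigma_t(X,Z_t)$ with $n=1$ | is impossible |
| $\sigma_t(X,Y_t)$, or $\sigma_t(X,Y_t,Z_t)$ with $n=1$ | forces $M(t)\gtrsim(t-t_*)^{-3/2}$ |
| $\sigma_t(X,Z_t)$ or $\sigma_t(X,Y_t,Z_t)$, with $n\ge2$ | forces $M(t)\gtrsim(t-t_*)^{-1/2}$ |

These statements hold for random Lipschitz coefficients, with no smoothness or non-degeneracy. Both rates are attained by systems that have no solution starting at $t_*$. For $d\ge2$ our constants are optimal in the third line, and in the second line when $\sigma$ does not depend on $z$.

A Riccati equation for the squared Lipschitz constant, as in [7, Theorem 4.5], can only give the exponent $1/2$. To go further, we weight the two parts of the norm separately in the characteristic BSDE of [7, 10]. Where the resulting process is close to its largest possible value, the bound on $V$ confines the difference of two forward trajectories to a narrow region. A dominating ODE is needed only in that region.

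Using a first-order condition at a near-maximum is familiar from the doubling of variables, as in Ishii and Lions [8]. The exponential change of variable is that of Kobylanski [9]. The balance behind the exponent $3/2$ is analogous to the one for small transaction costs in Whalley and Wilmott [13]. The proofs themselves use only the standard theory of Lipschitz SDEs and BSDEs.

Section 2 fixes the assumptions, and Section 3 introduces $V$ and $M$. Section 4 states the results and proves the lower bounds. The examples are constructed in Section 5, and two auxiliary lemmas are proved in Section 6.

## 2 Notations and Standing Assumptions

Let $W$ be a $k$-dimensional Brownian motion with augmented filtration $(\mathcal F_t)$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Vectors and matrices carry the Euclidean norm. The symbol $\Delta$ denotes the difference of a quantity at two arguments, or along two solutions.

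The completion of $C([0,t],\mathbb R^d)$ for $\|\cdot\|_{2,t}$ is the Delfour–Mitter space [3]

$$E_t=L^2([0,t],\mathbb R^d)\times\mathbb R^d .$$

An element $\mathrm x\in E_t$ consists of a past, with norm $\|\mathrm x\|_t=(\int_0^t|\mathrm x(s)|^2ds)^{1/2}$, and a current value $\mathrm x(t)$. The Lipschitz coefficients of [7] extend uniquely to $E_t$, and we regard them as defined there.

**Assumption 1.** The coefficients $b,\sigma,f$ are progressively measurable and $g$ is $\mathcal F_T$-measurable. There are nonnegative constants $K,\kappa,L,v_0,M_0$ such that the following hold.

(i) For all arguments,

$$
\begin{aligned}
|\Delta b_t|+|\Delta f_t|&\le K\big(\|\Delta\mathrm x\|_t+|\Delta\mathrm x(t)|+|\Delta y|+|\Delta z|\big),\\
|\Delta\sigma_t|&\le K\big(\|\Delta\mathrm x\|_t+|\Delta\mathrm x(t)|\big)+\kappa|\Delta y|+L|\Delta z|.
\end{aligned}
$$

(ii) $|\Delta g|\le v_0|\Delta\mathrm x(T)|+M_0\|\Delta\mathrm x\|_T$, and $Lv_0<1$.

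(iii) The values at the origin satisfy

$$\mathbb E\Big[\Big(\int_0^T(|b^0_t|+|f^0_t|)\,dt\Big)^2+\int_0^T|\sigma_t^0|^2dt+|g^0|^2\Big]<\infty .$$

The hypotheses of [7, Theorem 4.1] imply Assumption 1.

An *initial datum at time $t$* is a square-integrable, $\mathcal F_t$-measurable, $E_t$-valued variable $\chi$. A *solution from $(t,\chi)$* is an adapted triple that solves (1) on $[t,T]$, with $X=\chi$ on $[0,t]$, with $X$ and $Y$ continuous on $[t,T]$, and with

$$\mathbb E\Big[\sup_{t\le s\le T}(|X_s|^2+|Y_s|^2)+\int_t^T|Z_s|^2ds\Big]<\infty .$$

## 3 The decoupling field

We let the field act directly on random initial data, which avoids a choice of versions.

**Definition 3.1.** The FBSDE is *regular on $[t_0,T]$* if two conditions hold.

(a) It has a unique solution from every $(t,\chi)$ with $t\in[t_0,T]$. We then set $u_t(\chi):=Y_t$.

(b) There are constants $v,M_1$ with $Lv<1$ such that, for all such $t$ and all $\chi,\chi'$,

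$$|u_t(\chi)-u_t(\chi')|\le v|\Delta\chi(t)|+M_1\|\Delta\chi\|_t\quad\text{a.s.}\tag{2}$$

The *maximal interval* $J$ is the union of the intervals $[t_0,T]$ on which the FBSDE is regular.

By uniqueness, every solution satisfies $Y_s=u_s(X)$ a.s. at each time $s\in J$ at which it is defined.

For $t\in J$, let $V(t)$ be the least $v$ in (2) over pairs with the same past. Let $M(t)$ be the least $M_1$ over pairs with the same current value. By the triangle inequality, (2) holds at time $t$ with these two constants. The Lipschitz constant used in [7] lies between $\max(V,M)$ and $(V^2+M^2)^{1/2}$.

The next lemma is the usual contraction step with the two constants kept apart. Its proof is in Section 6.

**Lemma 3.2.** *Let Assumption 1 hold, and let $v,M_1\ge0$ with $Lv<1$. There is $\delta>0$, depending only on $K,\kappa,L,v,M_1$, with the following property. If the FBSDE is regular on $[t_1,T]$, with $V(t_1)\le v$ and $M(t_1)\le M_1$, then it is regular on $[(t_1-\delta)^+,T]$.*

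The lemma applies at $t_1=T$, where $u_T=g$. Hence either $J=[0,T]$, or $J=(t_*,T]$ for some $t_*\in[0,T)$.

**Definition 3.3.** There is *memory blow-up at $t_*$* if $J=(t_*,T]$ and

$$V_*:=\limsup_{t\downarrow t_*}V(t)<\infty,\qquad LV_*<1 .$$

In this case

$$\lim_{t\downarrow t_*}M(t)=\infty .\tag{3}$$

Otherwise Lemma 3.2, applied along a sequence of times on which $M$ is bounded, would give $t_*\in J$. For coefficients that depend only on the current state we have $M\equiv0$, so memory blow-up does not occur.

## 4 Main Results

### 4.1 Blow-up rates and their optimality

**Theorem 4.1.** *Let Assumption 1 hold.*

*(i) If $\kappa=0$, and either $L=0$ or $n=1$, there is no memory blow-up.*

*(ii) If $\kappa>0$, and either $L=0$ or $n=1$, then memory blow-up at $t_*$ implies*

$$\liminf_{t\downarrow t_*}\,(t-t_*)^{3/2}M(t)\ \ge\ \frac{2(1-LV_*)^2}{\kappa^2V_*}.$$

*(iii) If $L>0$, then memory blow-up at $t_*$ implies*

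$$\liminf_{t\downarrow t_*}\,(t-t_*)^{1/2}M(t)\ \ge\ \frac{1-L^2V_*^2}{L^2V_*}.$$

*The right-hand sides are $+\infty$ when $V_*=0$.*

Part (i) is a global existence criterion. In its setting, an a priori bound $V\le v$ on $J$ with $Lv<1$ gives $J=[0,T]$. No estimate on the dependence on the past is needed.

The next theorem shows that this criterion fails in the other two cases.

**Theorem 4.2.** *Let $T,v>0$ and $k=1$. In each of the following cases there is an FBSDE satisfying Assumption 1, with $b=f=0$, $\sigma$ linear and $g$ affine with bounded random coefficients, such that $J=(0,T]$ and $V\equiv v$. It has no solution on $[0,T]$ from any initial value.*

*(i) For any $\kappa>0$, there is such a system with $d=2$, $n=1$, $L=0$ and*

$$\lim_{t\downarrow0}t^{3/2}M(t)=\frac{2}{\kappa^2v}.$$

*(ii) For any $L\in(0,1/v)$, there is such a system with $d=n=2$, $\kappa=0$ and*

$$\lim_{t\downarrow0}t^{1/2}M(t)=\frac{1-L^2v^2}{L^2v}.$$

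The exponent $3/2$ needs neither random coefficients nor a second dimension. Consider the scalar system

$$dX_t=Y_t\,dW_t,\qquad dY_t=Z_t\,dW_t,\qquad Y_T=g(X).\tag{4}$$

If $g$ is a Lipschitz function of $X_T$, then (4) is well posed on every horizon [15, Theorem 1.2 and Remark 1.4].

**Theorem 4.3.** *There is a universal constant $C$ with the following property. For all $T>0$ and $0<v\le T^{-1/2}$, there is a deterministic $g$, with $g-1$ a continuous seminorm on $L^2([0,T])$, for which (4) has $J=(0,T]$ and*

$$V(t)\le v,\qquad M(t)\le \frac{C}{v\,t^{3/2}},\qquad 0<t\le T .$$

*This system has no solution on $[0,T]$ from any initial value.*

**Remark 1.** The examples extend to larger $d,n,k$ by adding components that do not enter the coefficients. In particular, they fit the convention $k=n$ of [7]. We do not determine the best constant in Theorem 4.1(ii) when $d=1$ or $L>0$. Nor do we decide whether Theorem 4.1(iii) is sharp when $d=1$ and $n\ge2$.

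### 4.2 Proof of the lower bounds

Throughout this subsection we assume memory blow-up at $t_*$. Fix $V_*<v<w$ with $Lw<1$, and fix $\bar t>t_*$ such that $V\le v$ on $(t_*,\bar t\,]$.

#### 4.2.1 Characteristic process and dominating ODE

Let $[t_0,t_1]\subset(t_*,\bar t\,]$, and let $a>w^2$ be a nonincreasing $C^1$ function on $[t_0,t_1]$. Define $h(t)$ as the least nonnegative constant such that

$$|u_t(\chi)-u_t(\chi')|^2\le a(t)|\Delta\chi(t)|^2+h(t)\|\Delta\chi\|_t^2\quad\text{a.s., for all }\chi,\chi'.$$

By (2) and the Cauchy–Schwarz inequality,

$$M(t)^2\le h(t)\le\frac{M(t)^2}{1-v^2/a(t)}.\tag{5}$$

In particular, $h$ is bounded on $[t_0,t_1]$.

Take two solutions started at $t\in[t_0,t_1]$, and put $\rho_s=\|\Delta X\|_s$. This process is nondecreasing. On the $\mathcal F_t$-measurable event $\{\rho_t>0\}$, define for $s\in[t,t_1]$

$$\xi=\frac{|\Delta X_s|}{\rho_s},\qquad y=\frac{|\Delta Y_s|}{\rho_s},\qquad z=\frac{|\Delta Z_s|}{\rho_s},\qquad \Sigma=\frac{|\Delta\sigma_s|}{\rho_s}.$$

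Our characteristic process is

$$H_s=y^2-a\xi^2 .$$

It is continuous, and $H_s\le h(s)$ a.s. for each $s$. Since $d(\rho_s^2)=\xi^2\rho_s^2\,ds$, Itô's formula gives $dH=\Gamma\,ds+2\mathcal N\cdot dW$, where

$$
\begin{aligned}
\mathcal N&=\rho^{-2}\big(\Delta Z^\top\Delta Y-a\,\Delta\sigma^\top\Delta X\big),\\
\Gamma&=z^2-a\Sigma^2-\dot a\,\xi^2-H\xi^2-2\rho^{-2}\big(\Delta Y\cdot\Delta f+a\,\Delta X\cdot\Delta b\big).
\end{aligned}
$$

By Assumption 1 and $\dot a\le0$,

$$
\begin{aligned}
\Gamma&\ge z^2-a\Sigma^2-H\xi^2-2K(y+a\xi)(1+\xi+y+z),\\
\Sigma&\le K(1+\xi)+\kappa y+Lz .
\end{aligned}\tag{6}
$$

The following lemma says that $\xi$ must be small when $H_s$ is close to $h(s)$.

**Lemma 4.4.** *For each $s\in[t,t_1]$, almost surely on $\{\rho_t>0,\ a\xi>wy\}$,*

$$h(s)\ge\Big(1+\frac{(w-v)^2}{a}\Big)H_s .$$

*Proof.* On this event, set $e=(w-v)y/a$. Then $e\le\xi$ and $ve\le y$.

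Define a new initial datum at time $s$ as follows. It has the same past as $X$. On the event, its current value is $X_s$ moved towards $X'_s$ by the distance $e\rho_s$. Off the event, its current value is $X_s$.

This change alters $u_s$ by at most $ve\rho_s$. Comparing the new datum with $X'$ gives

$$h(s)\ge(y-ve)^2-a(\xi-e)^2\ge H_s+2e(a\xi-vy)-ae^2\ge H_s+\frac{(w-v)^2}{a}\,y^2 .$$

Since $y^2\ge H_s$, the claim follows. ∎

We work in one of two settings.

**(A)** $L=0$ or $n=1$, and $a\ge2w^2$. We fix $\lambda>\kappa/(1-Lw)$ if $\kappa>0$, and $\lambda=0$ if $\kappa=0$.

**(B)** $a$ is constant, with $a>w^2$ and $aL^2<1$. We set $\lambda=0$.

**Lemma 4.5.** *In either setting there is a constant $C$ such that, whenever $H\ge1$ and $a\xi\le wy$,*

$$\Gamma\ge-G(s,H)-Ca|\mathcal N|^2,$$

*where, with $a=a(s)$,*

$$G(s,m):=\lambda^2a\,m+\frac{w^2m^2}{a(a-w^2)}+C(a+m).\tag{7}$$

*In setting (A), $C$ depends only on $K,\kappa,L,w,\lambda$. In setting (B), it depends only on $K,\kappa,L,w,a$.*

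*Proof.* The hypotheses give $y\ge1$, $\xi\le y/w$ and $y^2=H+a\xi^2\le H+w^2y^2/a$. Therefore

$$y^2\le\frac{aH}{a-w^2},\qquad \xi^2\le\frac{w^2H}{a(a-w^2)}.\tag{8}$$

With $C_0=2K(1+w)(2+1/w)$, the first line of (6) becomes

$$\Gamma\ge z^2-a\Sigma^2-\frac{w^2H^2}{a(a-w^2)}-C_0\,y(y+z).\tag{9}$$

*Setting (B).* Here $\Sigma\le Cy+Lz$ and $aL^2<1$. Young's inequality gives

$$a\Sigma^2+C_0y(y+z)\le z^2+Cy^2 .$$

We conclude by (8) and (9).

*Setting (A).* We first show that

$$(1-Lw)\Sigma\le K(1+\xi)+\kappa y+L|\mathcal N|.\tag{10}$$

For $L=0$ this is part of (6). For $n=1$ we have $|\Delta Z^\top\Delta Y|=|\Delta Z|\,|\Delta Y|$, so that

$$yz\le|\mathcal N|+a\xi\Sigma\le y\big(|\mathcal N|+w\Sigma\big).$$

Inserting this bound on $z$ in (6) gives (10).

By (10) and the choice of $\lambda$,

$$\Sigma^2\le\lambda^2y^2+C(1+\xi^2+|\mathcal N|^2).$$

Since $a\ge2w^2$, (8) gives $ay^2\le aH+2w^2H$ and $a\xi^2\le y^2\le2H$. Hence

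$$a\Sigma^2\le\lambda^2aH+C(a+H)+Ca|\mathcal N|^2,\qquad C_0y(y+z)\le z^2+CH .$$

Together with (9), this proves the lemma. ∎

**Proposition 4.6.** *In setting (A) or (B), let $m\ge1$ be a $C^1$ function on $[t_0,t_1]$ such that*

$$\dot m(t)\le-G(t,m(t)),\qquad m(t_1)\ge\frac{M(t_1)^2}{1-v^2/a(t_1)} .$$

*Then $M^2\le m$ on $[t_0,t_1]$.*

*Proof.* By (5), it suffices to show that $h\le m$. Let $c$ be a Lipschitz constant of $G(s,\cdot)$ on $[0,\sup h]$, uniform in $s\in[t_0,t_1]$. Suppose that

$$\Lambda:=\sup_{s\in[t_0,t_1]}e^{cs}\big(h(s)-m(s)\big)>0 .$$

Set $\varepsilon=(w-v)^2/a(t_0)$ and $\Lambda'=\Lambda/(1+\varepsilon)$.

For two solutions started at $t\in[t_0,t_1]$, define on $\{\rho_t>0\}$

$$Q_s=e^{cs}\big(H_s-m(s)\big).$$

This process is continuous and bounded above by $\Lambda$. By (5), $Q_{t_1}\le0$.

Where $Q_s>\Lambda'$, we have $H_s>m(s)\ge1$ and

$$(1+\varepsilon)H_s>m(s)+\Lambda e^{-cs}\ge h(s).$$

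Lemma 4.4 then forces $a\xi\le wy$. This holds a.s. for each $s$, and hence $ds\otimes d\mathbb P$-almost everywhere on $\{Q>\Lambda'\}$.

On that set, Lemma 4.5 bounds the drift of $Q$ from below by

$$e^{cs}\big[-G(s,H)+G(s,m)+c(H-m)-Ca|\mathcal N|^2\big]\ \ge\ -Ca\,e^{cs}|\mathcal N|^2 .$$

Also $d\langle Q\rangle_s=4e^{2cs}|\mathcal N|^2ds$. So for $\beta>Ca(t_0)$, the process $e^{\beta Q}$ has nonnegative drift on $\{Q>\Lambda'\}$.

Consider the event $A=\{\rho_t>0,\ Q_t>\Lambda'\}\in\mathcal F_t$. On $A$, let $\tau$ be the first time after $t$ at which $Q=\Lambda'$. Since $Q_{t_1}\le0$, we have $\tau\le t_1$. The process $\mathbf 1_Ae^{\beta Q_{s\wedge\tau}}$ is a bounded local submartingale, hence a submartingale. Therefore

$$\mathbb E\big[\mathbf 1_Ae^{\beta Q_t}\big]\le e^{\beta\Lambda'}\,\mathbb P(A),$$

which forces $\mathbb P(A)=0$.

Thus $H_t\le m(t)+\Lambda'e^{-ct}$ on $\{\rho_t>0\}$. On $\{\rho_t=0\}$ we have $|\Delta Y_t|^2\le a(t)|\Delta X_t|^2$ by (2). Since $t$ and the two initial data are arbitrary, $h(t)\le m(t)+\Lambda'e^{-ct}$ on $[t_0,t_1]$. This gives $\Lambda\le\Lambda'$, a contradiction. ∎

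We now prove Theorem 4.1 by three choices of $(a,m)$. Note that $C$ does not depend on $[t_0,t_1]$.

#### 4.2.2 The case $\kappa=0$, with $L=0$ or $n=1$

We use setting (A) with $\lambda=0$ and $t_1=\bar t$. Take

$$a(t)=m(t)=m_1e^{(1+2C)(t_1-t)},\qquad m_1=\max\{1,\,2w^2,\,2M(t_1)^2\}.$$

Then

$$G(t,m)=\frac{w^2m}{m-w^2}+2Cm\le(1+2C)m=-\dot m .$$

The terminal inequality in Proposition 4.6 holds because $v^2/a\le1/2$. Applying the proposition for every $t_0>t_*$ shows that $M$ is bounded on $(t_*,t_1]$. This contradicts (3) and proves Theorem 4.1(i).

#### 4.2.3 The case $\kappa>0$, with $L=0$ or $n=1$

We use setting (A). Fix $0<\mu'<\mu<4/(\lambda^4w^2)$. For a parameter $\delta>0$, put

$$\ell=t-t_*+\delta,\qquad a=\frac{2}{\lambda^2\ell},\qquad m=\frac{\mu}{\ell^3}.$$

As $\ell\downarrow0$,

$$\ell^4\,G(t,m)\longrightarrow2\mu+\frac{\lambda^4w^2\mu^2}{4}<3\mu=-\ell^4\dot m .$$

Hence there is $\ell_0>0$, independent of $\delta$, such that for $0<\ell\le\ell_0$,

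$$\dot m\le-G(t,m),\qquad m\ge1,\qquad a\ge2w^2,\qquad \mu'<\mu(1-v^2/a).$$

Suppose that $(t_1-t_*)^3M(t_1)^2\le\mu'$ for some $t_1\in(t_*,\bar t\,]$ with $t_1-t_*<\ell_0$. The terminal inequality in Proposition 4.6 is then strict for $\delta=0$. It therefore still holds for some $\delta>0$ with $t_1-t_*+\delta\le\ell_0$. The proposition gives $M^2\le\mu/\delta^3$ on $(t_*,t_1]$, which contradicts (3).

Since $\mu'<4/(\lambda^4w^2)$ is arbitrary,

$$\liminf_{t\downarrow t_*}\,(t-t_*)^3M(t)^2\ge\frac4{\lambda^4w^2}.$$

Letting $\lambda\downarrow\kappa/(1-Lw)$ and then $v,w\downarrow V_*$ proves Theorem 4.1(ii).

#### 4.2.4 General Case

Let $L>0$. We use setting (B), with a constant $a\in(w^2,L^{-2})$. With $\ell$ as above, take

$$m=\frac\mu\ell,\qquad 0<\mu<\frac{a(a-w^2)}{w^2}.$$

As $\ell\downarrow0$,

$$\ell^2\,G(t,m)\longrightarrow\frac{w^2\mu^2}{a(a-w^2)}<\mu=-\ell^2\dot m .$$

Suppose that $(t_1-t_*)M(t_1)^2<\mu(1-v^2/a)$ for some $t_1$ sufficiently close to $t_*$. As before, Proposition 4.6 applies for a small $\delta>0$. It gives $M^2\le\mu/\delta$ on $(t_*,t_1]$, which contradicts (3). Consequently

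$$\liminf_{t\downarrow t_*}\,(t-t_*)M(t)^2\ge\frac{(a-w^2)(a-v^2)}{w^2}.$$

Letting $a\uparrow L^{-2}$ and $v,w\downarrow V_*$ proves Theorem 4.1(iii). ∎

## 5 Optimality of the lower bounds

In this section $W$ is scalar and $b=f=0$. We identify $\mathbb R^2$ with $\mathbb C$ and write $\langle\cdot,\cdot\rangle$ for its real scalar product.

### 5.1 Linear examples with the exact constants

In both examples the vertical derivative has constant length $v$ and rotates faster and faster as $t\downarrow0$. A driftless rotation of this kind cannot be adapted to $W$, by the obstruction underlying Tsirelson's example [12]. A small angular drift removes the difficulty.

**Lemma 5.1.** *Let $\alpha:(0,T]\to\mathbb R$ be continuous and let $v>0$. There is a continuous adapted complex process $p$ on $(0,T]$ with $|p|=v$ and*

$$dp_t=\big(i\nu_t-\tfrac12\alpha_t^2\big)p_t\,dt+i\alpha_tp_t\,dW_t .$$

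*Here $\nu$ is real and progressively measurable, $t|\nu_t|\le\pi$, and $t\nu_t\to0$ as $t\downarrow0$, uniformly on the probability space.*

The proof is in Section 6.

**Proof of Theorem 4.2(i).** Apply Lemma 5.1 with $\alpha_t=2/(\kappa vt)$. Define

$$\sigma_t(y)=\frac{\kappa}{v}\,ip_t\,y,\qquad q_s=\Big(\frac{\alpha_s^2}2-\frac2s-i\nu_s\Big)p_s,$$

$$U_t(\mathrm x)=\langle p_t,\mathrm x(t)\rangle+\frac1{t^2}\int_0^t\langle s^2q_s,\mathrm x(s)\rangle\,ds,\qquad g=U_T+1 .$$

The kernel $s^2q_s$ is bounded, and $|s^2q_s|\to2/(\kappa^2v)$ uniformly as $s\downarrow0$. In particular, Assumption 1 holds with $L=0$.

Suppose that $X$ satisfies the forward equation on $[t,T]$, with $t>0$. We have $\langle p_s,\sigma_s\rangle=0$ and $\langle i\alpha_sp_s,\sigma_s\rangle=2Y_s/s$. Itô's formula therefore gives

$$dU_s(X)=\frac2s\big(Y_s-U_s(X)\big)\,ds+\alpha_s\langle ip_s,X_s\rangle\,dW_s .\tag{11}$$

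For a solution of the FBSDE, it follows that $s^2(Y_s-U_s(X))$ is a square-integrable martingale with terminal value $T^2$. Hence

$$Y_s=U_s(X)+\frac{T^2}{s^2}.\tag{12}$$

Conversely, substituting (12) in the forward equation gives an affine path-dependent SDE with bounded coefficients on $[t,T]$. It has a unique solution from every initial datum. By (11), the process (12) is then a martingale with terminal value $g(X)$.

The FBSDE is thus regular on every $[t,T]$ with $t>0$, and $u_t=U_t+T^2/t^2$. So $V\equiv v$ and

$$M(t)=\frac1{t^2}\operatorname*{ess\,sup}\Big(\int_0^t|s^2q_s|^2ds\Big)^{1/2}\sim\frac{2}{\kappa^2v}\,t^{-3/2}.$$

A solution on $[0,T]$ would satisfy (12) for all $s>0$. It would also satisfy

$$|U_s(X)|\le\big(v+\sqrt s\,M(s)\big)\sup_{[0,T]}|X| ,\tag{13}$$

so that $\|U_s(X)\|_{L^2}=O(1/s)$. Then (12) gives $\|Y_s\|_{L^2}\to\infty$ as $s\downarrow0$, which is impossible. ∎

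The second example relies on the growth in modulus of a complex stochastic exponential. This mechanism goes back to Émery [5].

**Proof of Theorem 4.2(ii).** Now $X$, $Y$ and $Z$ are all complex. Put

$$r=Lv,\qquad\gamma=\frac r{1-r},\qquad\alpha_t=\frac1\gamma\sqrt{\frac2t},$$

and take $p$ from Lemma 5.1. Define

$$\sigma_t(z)=\frac Lv\,\bar p_t\,z,\qquad q_s=\Big(\big(\tfrac12+\gamma\big)\alpha_s^2-i\nu_s\Big)p_s,$$

$$A_t(\mathrm x)=\frac1t\int_0^t e^{-i\gamma\int_s^t\alpha\,dW}\,s\,q_s\,\mathrm x(s)\,ds,\qquad U_t(\mathrm x)=p_t\,\mathrm x(t)+A_t(\mathrm x).$$

Let $g=U_T+\eta$, where $\eta$ is a bounded $\mathcal F_T$-measurable variable chosen below. The kernel $sq_s$ is bounded, and uniformly as $s\downarrow0$,

$$|sq_s|\longrightarrow v\,\frac{1+2\gamma}{\gamma^2}=\frac{1-L^2v^2}{L^2v}.\tag{14}$$

In particular, Assumption 1 holds with $\kappa=0$ and $v_0=v$.

Suppose that $X$ satisfies the forward equation on $[t,T]$, with $t>0$. We have $p\,\sigma(Z)=rZ$ and $\gamma^2\alpha_s^2=2/s$. Writing $A=A_s(X)$ and $U=U_s(X)$, Itô's formula gives

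$$
\begin{aligned}
dA&=\big(qX-\gamma^2\alpha^2A\big)\,ds-i\gamma\alpha A\,dW,\\
dU&=\big[\gamma\alpha^2(pX-\gamma A)+i\alpha rZ\big]ds+\big[rZ+i\alpha(pX-\gamma A)\big]dW .
\end{aligned}
$$

Set

$$R=Y-U,\qquad\zeta=(1-r)Z-i\alpha(pX-\gamma A).$$

Since $\gamma(1-r)=r$, the drift of $U$ equals $i\gamma\alpha\zeta$. The backward equation is therefore equivalent to

$$dR_s=\zeta_s\,\big(dW_s-i\gamma\alpha_s\,ds\big),\qquad R_T=\eta .\tag{15}$$

On $[t,T]$ this is a Lipschitz BSDE that does not involve $X$, so it has a unique solution. Substituting

$$Z=\frac{\zeta+i\alpha(pX-\gamma A)}{1-r}$$

in the forward equation gives a linear SDE for $(X,A)$, with bounded coefficients and a square-integrable source. It also has a unique solution.

The FBSDE is thus regular on every $[t,T]$ with $t>0$, and $u_t=U_t+R_t$. Hence $V\equiv v$, and (14) gives the stated limit of $t^{1/2}M(t)$.

It remains to choose $\eta$. For each $t>0$, the map $\eta\mapsto R_t$ is a bounded linear operator from $L^\infty$ to $L^2$. For the terminal value $\exp(-i\gamma\int_t^T\alpha\,dW)$, the solution of (15) on $[t,T]$ is

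$$R_s=\frac Ts\exp\Big(-i\gamma\int_t^s\alpha\,dW\Big).$$

So the operator has norm at least $T/t$. By the uniform boundedness principle, there is a bounded $\eta$ with $\sup_{0<t\le T}\|R_t\|_{L^2}=\infty$.

For this $\eta$ there is no solution on $[0,T]$. Indeed, (13) holds here too and $\sqrt t\,M(t)$ is bounded, so $R_t=Y_t-U_t(X)$ would be bounded in $L^2$. ∎

### 5.2 A scalar example with deterministic coefficients

The terminal condition will measure the oscillation of $X$ on a sequence of short intervals accumulating at $0$.

**Proof of Theorem 4.3.** Let $N=\lceil576/(v^2T)\rceil\ge576$. For $j\ge N$, put

$$t_j=\frac{NT}j,\qquad I_j=[t_{j+1},t_j],\qquad|I_j|=\frac{NT}{j(j+1)}.$$

Define

$$\psi_j(s)=\sqrt{\frac2{|I_j|}}\,\sin\frac{\pi(s-t_{j+1})}{|I_j|}\quad(s\in I_j),\qquad S_j(\mathrm x)=-\int_{I_j}\psi_j'(s)\,\mathrm x(s)\,ds .$$

Then $\|\psi_j\|_{L^2(I_j)}=1$ and $\|\psi_j'\|_{L^2(I_j)}=\pi/|I_j|$.

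*Step 1: one interval.* Let $t\in I_j$ and $0\le r\le1/2$, and let $c,e\in L^2(\mathcal F_t)$. Consider the following equation for $\eta\in L^2(\mathcal F_{t_j})$:

$$\eta=c+r\,\Big|\,e+\int_t^{t_j}\psi_j(s)\,\mathbb E_s[\eta]\,dW_s\Big| .\tag{16}$$

By Itô's isometry and Jensen's inequality, the right-hand side is an $r$-contraction in $\eta$. So (16) has a unique solution. The conditional form of the same estimate gives, for two pairs $(c,e)$,

$$|\mathbb E_t\Delta\eta|\le\big(\mathbb E_t|\Delta\eta|^2\big)^{1/2}\le2|\Delta c|+2r|\Delta e| .\tag{17}$$

Let $\eta^r$ be the solution for $t=t_{j+1}$, $c=1$ and $e=0$, and put $\phi_j(r)=\mathbb E\eta^r$. By Picard iteration, $\eta^r$ depends only on the increments of $W$ on $I_j$. From (16),

$$\|\eta^r\|_{L^2}\le2,\qquad\|\eta^r-1\|_{L^2}\le2r,\qquad\|\eta^r-\eta^{r'}\|_{L^2}\le4|r-r'| .$$

Thus $\phi_j$ is continuous, with $\phi_j(0)=1$. Since $\int_{I_j}\psi_j\,dW$ is standard normal,

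$$\phi_j(r)\ge1+r\big(\sqrt{2/\pi}-2r\big)\ge1+\frac r2\qquad\text{for }r\le\frac18 .$$

As $(1+1/j)^2\le1+3/j$ and $6/j\le1/8$, we may choose $r_j\in(0,6/j]$ with

$$\phi_j(r_j)=\Big(\frac{j+1}j\Big)^2 .\tag{18}$$

*Step 2: the terminal condition.* Define

$$F_j(\mathrm x)=1+\sum_{l\ge j}\Big(\frac Nl\Big)^2r_l\,|S_l(\mathrm x)|,\qquad g=F_N .$$

The functional $F_j$ depends only on the path on $[0,t_j]$. The intervals $I_l$ have disjoint interiors, so the Cauchy–Schwarz inequality bounds the Lipschitz constant of $F_j$ in $L^2$ by

$$\bigg(\sum_{l\ge j}\Big(\frac Nl\Big)^4\frac{\pi^2r_l^2}{|I_l|^2}\bigg)^{1/2}\le\frac{12\pi N}T\Big(\sum_{l\ge j}l^{-2}\Big)^{1/2}\le\frac{CN}{T\sqrt j}.\tag{19}$$

In particular, $g-1$ is a continuous seminorm on $L^2([0,T])$.

*Step 3: the decoupling field.* We show by induction that (4) is regular on $[t_j,T]$, with

$$u_{t_j}=(j/N)^2F_j .\tag{20}$$

This holds for $j=N$. Assume it for $j$, and take an initial datum $\chi$ at time $t\in I_j$. Integration by parts gives

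$$S_j(X)=e+\int_t^{t_j}\psi_j\,dX,\qquad e:=\psi_j(t)\chi(t)-\int_{t_{j+1}}^t\psi_j'(s)\chi(s)\,ds .$$

Moreover,

$$u_{t_j}(X)=c+r_j|S_j(X)|,\qquad c:=(j/N)^2F_{j+1}(\chi)>0 .$$

Solutions from $(t,\chi)$ therefore correspond bijectively to solutions $\eta=Y_{t_j}$ of (16) with $r=r_j$. This proves existence and uniqueness, with $u_t(\chi)=\mathbb E_t\eta$.

By (17) and (19), for $t\in I_j$,

$$V(t)\le2r_j\sqrt{\frac2{|I_j|}}\le\frac{24}{\sqrt{NT}},\qquad M(t)\le2\Big(\frac jN\Big)^2\frac{CN}{T\sqrt j}+\frac{2\pi r_j}{|I_j|}\le\frac{C'j^{3/2}}{NT}.\tag{21}$$

So (4) is regular on $[t_{j+1},T]$.

At $t=t_{j+1}$ we have $e=0$. Since $c$ is positive and independent of $\eta^{r_j}$, the solution of (16) is $c\,\eta^{r_j}$. By (18),

$$u_{t_{j+1}}(\chi)=\phi_j(r_j)\,c=\Big(\frac{j+1}N\Big)^2F_{j+1}(\chi),$$

which completes the induction.

*Step 4: conclusion.* We have $576\le v^2NT\le577$, and $j\le NT/t$ for $t\in I_j$. Hence (21) gives $V(t)\le v$ and $M(t)\le Cv^{-1}t^{-3/2}$ with a universal $C$.

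By (20), a solution on $[0,T]$ would satisfy $Y_{t_j}\ge(j/N)^2$ for all $j\ge N$. This is impossible. ∎

## 6 Technical proofs

**Proof of Lemma 3.2.** Fix $w>v$ with $Lw<1$. Let $\delta\le1$ and $t\in[(t_1-\delta)^+,t_1)$. By regularity on $[t_1,T]$, solutions on $[t,T]$ correspond bijectively to solutions on $[t,t_1]$ with terminal condition $Y_{t_1}=u_{t_1}(X)$.

Take an initial datum $\chi$ and a square-integrable progressively measurable pair $(y,z)$ on $[t,t_1]$. Let $X$ solve the forward equation with $(y,z)$ in place of $(Y,Z)$. Define $(Y,Z)$ by martingale representation:

$$Y_s=u_{t_1}(X)+\int_s^{t_1}f_r(X,y_r,z_r)\,dr-\int_s^{t_1}Z_r\,dW_r .$$

Put

$$[y,z]^2=\mathbb E_t\int_t^{t_1}\big(\delta^{-1/2}|y_s|^2+|z_s|^2\big)\,ds .$$

Below, $C$ depends only on $K,\kappa,L,v,w,M_1$.

For two inputs $(\chi,y,z)$, Itô's isometry and Young's inequality give

$$\mathbb E_t|\Delta X_s|^2\le(1+\delta^{1/2})\Big(|\Delta\chi(t)|^2+\mathbb E_t\int_t^s|\Delta\sigma_r|^2dr\Big)+2\delta^{1/2}\,\mathbb E_t\int_t^s|\Delta b_r|^2dr,$$

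$$|\Delta\sigma_r|^2\le(1+\delta^{1/4})L^2|\Delta z_r|^2+C\delta^{-1/4}\big(\|\Delta X\|_{2,r}^2+|\Delta y_r|^2\big).$$

By Gronwall's lemma, for $s\in[t,t_1]$,

$$\mathbb E_t|\Delta X_s|^2\le(1+C\delta^{1/4})|\Delta\chi(t)|^2+C\|\Delta\chi\|_t^2+(L^2+C\delta^{1/4})[\Delta y,\Delta z]^2 .\tag{22}$$

Let $P=|\Delta u_{t_1}|+\int_t^{t_1}|\Delta f_r|\,dr$. The bounds on $V(t_1)$ and $M(t_1)$ give

$$P^2\le w^2|\Delta X_{t_1}|^2+C\|\Delta X\|_{t_1}^2+C\delta\int_t^{t_1}|\Delta f_r|^2dr .$$

The definition of $(Y,Z)$ gives

$$|\Delta Y_t|^2+\mathbb E_t\int_t^{t_1}|\Delta Z_s|^2ds\le\mathbb E_tP^2,\qquad\mathbb E_t|\Delta Y_s|^2\le\mathbb E_tP^2 .$$

Combining these estimates with (22), we obtain

$$
\begin{aligned}
|\Delta Y_t|^2+[\Delta Y,\Delta Z]^2\le{}&(w^2+C\delta^{1/4})|\Delta\chi(t)|^2+C\|\Delta\chi\|_t^2\\
&+(L^2w^2+C\delta^{1/4})[\Delta y,\Delta z]^2 .
\end{aligned}\tag{23}
$$

Choose $\delta$ so that $L^2w^2+C\delta^{1/4}<1$ and $L^2(w^2+C\delta^{1/4})<1$.

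For fixed $\chi$, taking expectations in (23) shows that $(y,z)\mapsto(Y,Z)$ is a contraction. Its fixed point gives the unique solution, and Doob's inequality gives the required integrability. For two fixed points, the last term of (23) is absorbed by the left-hand side. This yields (2) uniformly in $t$, with a first constant $v'=(w^2+C\delta^{1/4})^{1/2}$ that satisfies $Lv'<1$. ∎

**Proof of Lemma 5.1.** Let $s_j=Te^{-j^2}$ for $j\ge0$, so that $\log(s_j/s_{j+1})=2j+1$. Let $D_j\in(-\pi,\pi]$ be congruent modulo $2\pi$ to $\int_{s_{j+1}}^{s_j}\alpha\,dW$. It is $\mathcal F_{s_j}$-measurable.

For $t\in(s_{j+1},s_j]$, set

$$\theta_t=\int_{s_{j+1}}^t\alpha\,dW+D_{j+1}\,\frac{\log(s_j/t)}{2j+1},\qquad p_t=v\,e^{i\theta_t}.$$

The process $\theta$ is adapted. Its right limit at $s_{j+1}$ is $D_{j+1}$, which is congruent to $\theta_{s_{j+1}}$. Hence $p$ is continuous on $(0,T]$.

Itô's formula gives the stated equation, with

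$$\nu_t=-\frac{D_{j+1}}{(2j+1)\,t}\qquad\text{on }(s_{j+1},s_j].$$

On this interval $t|\nu_t|\le\pi/(2j+1)$, which proves the remaining claims. ∎
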